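\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\ek}{{\bf e}_k^{\rm H}}

\begin{document}

\begin{center}
{\Large\bf A short proof of the relationship between the harmonic Arnoldi and the Arnoldi approximations to $\varphi$-functions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The Arnoldi method and the harmonic Arnoldi method extract two different approximations to $\varphi_\ell(-tA){\bf v}$ from one Krylov subspace. For subspaces of dimension at least two, Wu, Zhang and Xu found exact formulas for the difference of these approximations and for the difference of their residuals. When $\ell\geq1$, the formulas require $t\neq0$, and the one for the approximations also requires a nonsingular Hessenberg matrix. The original proof uses two inductions and separate calculations of the residuals of both methods. We prove all the formulas, under the same assumptions, from a single identity: the factorization of $a^m-b^m$, where $a=-d/dt$ and $b$ is the Hessenberg matrix. Setting $t=0$ gives the formula for the exponential, setting $m=\ell$ gives the formula for $\varphi_\ell$, and setting $m=1$ gives the formulas for the residuals.

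\medskip
\noindent{\bf Keywords:} $\varphi$-functions, Matrix exponential, Arnoldi method, Harmonic Arnoldi method, Residual, Rank-one update.

\noindent{\bf AMS classifications:} 65F60, 15A16.
\end{abstract}

\section{Introduction}

An exponential integrator advances a stiff system of differential equations by means of vectors of the form
$$
{\bf y}(t)=\varphi_\ell(-tA){\bf v},\qquad \ell=0,1,2,\ldots,
$$
where $A\in\mathbb{C}^{n\times n}$, ${\bf 0}\neq{\bf v}\in\mathbb{C}^n$ and $t$ is real \cite{HO,NW}. Here $\varphi_0(z)=e^z$ and
\begin{equation}\label{phi}
\varphi_\ell(z)=\frac{1}{(\ell-1)!}\int_0^1e^{(1-\theta)z}\theta^{\ell-1}d\theta=\sum_{i=0}^{\infty}\frac{z^i}{(i+\ell)!},\qquad \ell\geq1,
\end{equation}
the series being obtained by termwise integration.

For large $A$, these vectors are commonly approximated by the Arnoldi method \cite{NW,Saad}. Accuracy can be monitored through the residual in a differential equation satisfied by ${\bf y}(t)$; see \cite{BGH} for the exponential and \cite{BKT} for $\varphi_1$. Krieger and Schweitzer \cite{KS} recently gave a unified derivation of such residuals for Galerkin approximations.

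The harmonic Arnoldi method uses the same subspace, but modifies the last column of the projected matrix. It was studied for matrix functions by Hochbruck and Hochstenbach \cite{HH}, for $\varphi_1$ in \cite{CTI}, and for Stieltjes functions in \cite{FGS}; a sketched version is developed in \cite{GLN}. Wu, Zhang and Xu \cite[Theorems 3.1 and 3.2]{WZX} determined exactly how its approximations to $\varphi_\ell(-tA){\bf v}$, and their residuals, differ from those of the Arnoldi method. Their argument consists of an induction on matrix powers, a second induction on $\ell$, and four residual formulas, one for each method in each of the cases $\ell=0$ and $\ell\geq1$.

We know of no other published proof of the complete result, but later work on low-rank updates comes close to part of it. Beckermann, Kressner and Schweitzer \cite[Proposition 3.1]{BKS} record the identity
\begin{equation}\label{bks}
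M^m-N^m=\sum_{p=0}^{m-1}N^{m-1-p}(M-N)M^p
\end{equation}
for square matrices $M,N$ of equal size, which can replace the first induction. Palitta, Schweitzer and Simoncini \cite[Theorem 4.1]{PSS} describe the effect of a last-column update on a general matrix function. Their formula has a different form, in terms of divided differences, and assumes that the updated matrix is diagonalizable.

In this paper, we prove Theorems 3.1 and 3.2 of \cite{WZX} in full by showing that all their formulas are special cases of one identity. The ingredients are classical. The differential equation for $t^\ell\varphi_\ell(-tA){\bf v}$ is well known \cite{HO,NW}, and serves as a test problem in \cite[Example 6.2]{WZX}. Subtracting two such equations is the usual way to relate an error to a residual \cite{BGH,BKT,KS}. Our contribution is the observation that the equation for the difference of the two approximations, differentiated repeatedly, does the work of both inductions and makes the four residual formulas unnecessary. The proof uses no result from the papers cited above. The error bounds and the restarting strategy of \cite{WZX} are not considered here.

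Section 2 defines the two methods and their residuals. Section 3 contains the theorem and its proof, and Section 4 compares the proof with the earlier arguments.

\section{The Arnoldi and the harmonic Arnoldi methods for $\varphi$-functions}

This section fixes the notation, which follows \cite{WZX}. Let $\beta=\|{\bf v}\|_2$. After $k$ steps, the Arnoldi process started from ${\bf v}_1={\bf v}/\beta$ yields
\begin{equation}\label{arnoldi}
AV_k=V_kH_k+h_{k+1,k}{\bf v}_{k+1}\ek ,
\end{equation}
where $V_k=[{\bf v}_1,\ldots,{\bf v}_k]$, the $k\times k$ matrix $H_k$ is upper Hessenberg, ${\bf e}_j$ is the $j$-th coordinate vector of $\mathbb{C}^k$, and ${\rm H}$ stands for the conjugate transpose. Given a parameter $\gamma$ for which $I+\gamma H_k$ is nonsingular, the harmonic Arnoldi method replaces $H_k$ by
\begin{equation}\label{T}
T_k=H_k+{\bf g}\ek,\qquad {\bf g}=\gamma h_{k+1,k}^2(I+\gamma H_k)^{-\rm H}{\bf e}_k .
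\end{equation}
For $\ell\geq0$, put
$$
{\bf u}_\ell(t)=\varphi_\ell(-tH_k)\beta{\bf e}_1,\qquad
\widehat{\bf u}_\ell(t)=\varphi_\ell(-tT_k)\beta{\bf e}_1 .
$$
The Arnoldi approximation is ${\bf y}_{\ell,k}=V_k{\bf u}_\ell$, and the harmonic Arnoldi approximation is $\widehat{\bf y}_{\ell,k}=V_k\widehat{\bf u}_\ell$. The residual of the former is defined by
\begin{equation}\label{res}
{\bf r}_{\ell,k}=
\begin{cases}
-A{\bf y}_{0,k}-{\bf y}_{0,k}', & \ell=0,\\[3pt]
-A{\bf y}_{\ell,k}-{\bf y}_{\ell,k}'-\dfrac{\ell}{t}\,{\bf y}_{\ell,k}+\dfrac{1}{t(\ell-1)!}\,{\bf v}, & \ell\geq1,\ t\neq0,
\end{cases}
\end{equation}
and $\widehat{\bf r}_{\ell,k}$ is defined in the same way from $\widehat{\bf y}_{\ell,k}$.

\section{Relationship between the approximations and between their residuals}

We state the two theorems of Wu, Zhang and Xu together. Part (i) and the case $\ell=0$ of part (iii) form their Theorem 3.1. Part (ii) and the case $\ell\geq1$ of part (iii) form their Theorem 3.2. Their scalars $\alpha$ and $\varrho$ are the scalars $\varrho_0$ and $\varrho_\ell$ below, with the series ${\bf s}$ written out.

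\begin{theorem}[Wu, Zhang and Xu \cite{WZX}]\label{main}
Let $k\geq2$, let $I+\gamma H_k$ be nonsingular, and set
$$
{\bf s}(t)=\beta\sum_{m=2}^{\infty}\frac{(-t)^m}{m!}\sum_{p=1}^{m-1}\big[\ek T_k^p{\bf e}_1\big]H_k^{m-1-p}{\bf g}.
$$
{\rm (i)} For every $t$, the series converges and
$$
\widehat{\bf y}_{0,k}(t)-{\bf y}_{0,k}(t)=V_k{\bf s}(t).
$$
{\rm (ii)} If $\ell\geq1$, $t\neq0$ and $H_k$ is nonsingular, then
$$
\widehat{\bf y}_{\ell,k}(t)-{\bf y}_{\ell,k}(t)
=V_k\Big[(-tH_k)^{-\ell}{\bf s}(t)-\sum_{j=1}^{\ell}\big[\ek\widehat{\bf u}_j(t)\big](-tH_k)^{-\ell+j}H_k^{-1}{\bf g}\Big].
$$
{\rm (iii)} If $\ell=0$, or if $\ell\geq1$ and $t\neq0$, then
$$
\widehat{\bf r}_{\ell,k}(t)={\bf r}_{\ell,k}(t)-h_{k+1,k}\varrho_\ell{\bf v}_{k+1}+\big[\ek{\bf u}_\ell(t)+\varrho_\ell\big]V_k{\bf g},
$$
where
$$
\varrho_0=\ek{\bf s}(t),\qquad
\varrho_\ell=\frac{1}{(\ell-1)!}\int_0^1\ek{\bf s}\big((1-\theta)t\big)\theta^{\ell-1}d\theta\quad(\ell\geq1).
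$$
\end{theorem}

\begin{proof}
Write $\partial=-d/dt$. For a square matrix $M$, let
$$
F_\ell(t)=(-t)^\ell\varphi_\ell(-tM)=\sum_{m=\ell}^{\infty}\frac{(-t)^m}{m!}M^{m-\ell}.
$$
Termwise differentiation gives
\begin{equation}\label{F}
\partial F_0=MF_0,\qquad
\partial F_\ell=F_{\ell-1}=MF_\ell+\frac{(-t)^{\ell-1}}{(\ell-1)!}I\quad(\ell\geq1).
\end{equation}
Thus $(\partial-M)F_\ell$ does not depend on $M$, and so
$(\partial-T_k)\big[(-t)^\ell\widehat{\bf u}_\ell\big]=(\partial-H_k)\big[(-t)^\ell{\bf u}_\ell\big]$.
By (\ref{T}), this says that
$$
(\partial-H_k){\bf d}_\ell=c_\ell\,{\bf g},\qquad\text{where}\quad
{\bf d}_\ell=(-t)^\ell(\widehat{\bf u}_\ell-{\bf u}_\ell),\quad
c_\ell=(-t)^\ell\ek\widehat{\bf u}_\ell .
$$
Since $\partial$ commutes with the constant matrix $H_k$, we have
$\partial^m-H_k^m=\sum_{p=0}^{m-1}H_k^{m-1-p}\partial^p(\partial-H_k)$. Hence
\begin{equation}\label{key}
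\boxed{\ \partial^m{\bf d}_\ell-H_k^m{\bf d}_\ell=\sum_{p=0}^{m-1}(\partial^pc_\ell)\,H_k^{m-1-p}{\bf g}\ }\qquad(\ell\geq0,\ m\geq1).
\end{equation}

(i) {\it Take $\ell=0$ and $t=0$ in} (\ref{key}). We have ${\bf d}_0(0)={\bf 0}$ and $(\partial^pc_0)(0)=\beta\ek T_k^p{\bf e}_1$, which vanishes for $p=0$ because $k\geq2$. Therefore ${\bf s}(t)$ is the Taylor series $\sum_m(\partial^m{\bf d}_0)(0)(-t)^m/m!$ of the entire function ${\bf d}_0$. So ${\bf d}_0={\bf s}$, and multiplication by $V_k$ gives (i).

(ii) {\it Take $m=\ell$ in} (\ref{key}). By (\ref{F}), $\partial^\ell{\bf d}_\ell={\bf d}_0={\bf s}$ and $\partial^pc_\ell=c_{\ell-p}$. With $j=\ell-p$, the identity reads
\begin{equation}\label{noinv}
{\bf s}-(-tH_k)^\ell(\widehat{\bf u}_\ell-{\bf u}_\ell)=\sum_{j=1}^{\ell}\big[\ek\widehat{\bf u}_j\big](-t)^jH_k^{j-1}{\bf g}.
\end{equation}
Multiplication by $V_k(-tH_k)^{-\ell}$ gives (ii).

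(iii) {\it Take $m=1$ in} (\ref{key}). The term containing ${\bf v}$ in (\ref{res}) cancels in the difference of the residuals, so the product rule and (\ref{arnoldi}) give
$$
(-t)^\ell(\widehat{\bf r}_{\ell,k}-{\bf r}_{\ell,k})=(\partial-A)V_k{\bf d}_\ell
=c_\ell V_k{\bf g}-h_{k+1,k}\big[\ek{\bf d}_\ell\big]{\bf v}_{k+1}.
$$
From $\widehat{\bf u}_0-{\bf u}_0={\bf s}$ and the integral in (\ref{phi}), we have $\ek(\widehat{\bf u}_\ell-{\bf u}_\ell)=\varrho_\ell$. Thus $\ek{\bf d}_\ell=(-t)^\ell\varrho_\ell$ and $c_\ell=(-t)^\ell[\ek{\bf u}_\ell+\varrho_\ell]$, and division by $(-t)^\ell$ gives (iii).
\end{proof}

\begin{rem}
The nonsingularity of $H_k$ enters only in the last step of {\rm (ii)}; relation {\rm(\ref{noinv})} holds without it. Moreover, the proof does not use the orthonormality of $V_k$, the Hessenberg form of $H_k$, or the particular value of ${\bf g}$. It therefore applies to any relation of the form {\rm(\ref{arnoldi})} with $k\geq2$ and any fixed ${\bf g}\in\mathbb{C}^k$. Last-column updates of this kind also arise in the sketched and the truncated Arnoldi methods \cite{PSS}.
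\end{rem}

\section{The advantage of a single identity}

Table 1 lists what each part of Theorem \ref{main} requires in three proofs: the original one, the original one shortened by the later results that we know of, and the present one.

\begin{center}
\small
\begin{tabular}{|c|p{3.7cm}|p{3.9cm}|p{1.9cm}|}
\hline
{\bf Part} & {\bf Proof in \cite{WZX}} & {\bf With later results} & {\bf Case of (\ref{key})}\\
\hline
(i) & Induction on $m$ for $(T_k^m-H_k^m){\bf e}_1$ & The matrix identity (\ref{bks}) & $\ell=0$, $t=0$\\
\hline
(ii) & A recurrence in $\ell$ for the difference, solved by a second induction & The same recurrence and induction & $m=\ell$\\
\hline
(iii) & Four residual formulas, two of them in Propositions 2.1 and 3.1 of \cite{WZX}, then a comparison & A formula for each residual, as in \cite{BKT,KS} and with the updated decomposition of \cite[Section 2.3]{GLN}, then a comparison & $m=1$\\
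\hline
\end{tabular}\\[5pt]
Table 1: Ingredients of three proofs of Theorem \ref{main}.
\end{center}

For part (i) alone, inserting (\ref{bks}) into the exponential series is already a very short argument, and we claim no gain over it. The gain concerns the complete theorem, and it has two sources.

First, the factor $(-t)^\ell$ turns the step from $\ell$ to $\ell-1$ into an application of $\partial$. The step from one Taylor coefficient to the next is also an application of $\partial$. The two inductions of \cite{WZX} are therefore the same computation. Because $\partial$ commutes with $H_k$, which $T_k$ in general does not, that computation is the ordinary factorization of $a^m-b^m$, and it is needed only once.

Second, the same factor absorbs the term $\ell/t$ in (\ref{res}), and passing to the difference removes the term containing ${\bf v}$. As a result, neither residual has to be evaluated, and one line covers both $\ell=0$ and $\ell\geq1$.

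\end{document}
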